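# A Speed Limit for Motor Unit Decomposition: Identifiability and Exact Recovery under Time-Varying Convolutive Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

During movement, the filters that carry motor neuron spike trains to an electromyography (EMG) array change with time. Existing theory for this regime shows that a separating filter exists when the units are independent and the drift is low-rank. It does not show that the decomposition is unique or that it can be found. We determine, up to logarithmic factors, how fast the mixing can change before uniqueness is lost. For $M$ units with action potentials of $Q$ samples and firing probability of order $\rho$, the critical change per sample is $\delta_\ast=\rho(1+\rho MQ)^{-3/2}$. Below this speed, one finite, noisy recording determines every spike. The units may be refractory and dependent through a common drive, and the drift may have any rank and travel any distance. A polynomial-time algorithm recovers all spikes at the same speed. It needs no stationary segment when the pool produces a bounded expected number of spikes per sample, and one anchor segment otherwise. Above the critical speed, uniqueness fails even for independent units, low-rank drift and no noise.

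## 1 Introduction

Motor unit decomposition seeks the discharge times of individual motor neurons in a multichannel EMG signal. The standard methods treat the signal as a static convolutive mixture of spike trains [2, 3]. When a joint moves, the motor unit action potentials (MUAPs) change shape. A feature of the signal can then be explained either by a spike or by a change in the mixing, and it is no longer clear that the problem has a unique answer.

Clarke et al. [1] address drift with HarmonICA, which combines a static separator with a low-rank time-varying compensator. Their theory has three parts. On an anchor window with static mixing, the positive local maxima of skewness are single delayed spike trains (Proposition 1). Fitting on the whole recording displaces these maxima by at most the order of the mean drift (Proposition 1′). The compensator class contains the inverse of a fixed-subspace low-rank drift (Proposition 2). These are existence statements for independent units, and they use a single-delay dominance hypothesis that is verified only without refractoriness. The authors list dependence, refractoriness, rank, convergence, selection of the correct compensator and noise as unresolved.

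We replace existence by uniqueness and exact recovery. What governs the problem is the *speed* of the drift, rather than its rank or size. Put $d=MQ$ and suppose many MUAPs overlap, so that $\rho d\gg1$. About $\rho d$ columns of the mixing are active at once, so a perturbation of norm $(\rho d)^{-1/2}$ can imitate a spike. The perturbation can be chosen to be invisible on about $d$ neighbouring samples, during which it is switched on and off. This suggests a critical speed of $\rho^{-1/2}d^{-3/2}$. We prove that the construction works above this speed and that no construction works below it, up to logarithms.

The positive result uses two properties of the sources in place of independence. Their shift structure confines any competing separator to a single delay. Their integer values then force it close to a lattice point, which a slowly moving separator cannot leave.

## 2 Related Work

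**Separation under time-varying mixing.** Adaptive EMG methods update their filters from newly detected spikes and are validated empirically [4, 5]. Klotz and Rohlén [6] give conditions under which optima of a static contrast correspond to single units. Koldovský et al. [7] analyse mixtures that vary in time but admit a constant separator. To our knowledge, no earlier work gives matching upper and lower bounds on the drift speed compatible with unique decomposition.

**Dependent and finite-alphabet sources.** Independence can be relaxed to variance dependence [8], or dropped when several domains share a mixing up to column scalings [9]. For static mixing, a finite alphabet gives identifiability [10, 11], and anti-concentration has been used to control spurious binary solutions [12]. Binary factors can be computed from the quadratic equations they satisfy [13] or by semidefinite programming [14]. Static convolutive nonnegative factorisation is tractable when patterns occur in isolation [15]. In our setting the whole mixing moves, and no MUAP need ever occur in isolation.

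**Ideas we borrow.** Matching two filters at different delays is the principle of mutually referenced equalisers [16], and refitting on one's own decisions goes back to Lucky [17]. Our use of isolated spike onsets follows separable nonnegative factorisation [18]. The anchored start combines [13] with the degree-two nonnegativity certificates behind theta bodies [19]. Lemma 2 uses Tropp's matrix supermartingale [20], and Lemma 3 adapts the PAC-Bayes margin argument [21] in its martingale form [22].

## 3 Method

We first find the spikes on one short window by convex programming. We then follow each unit through the recording with a time-varying separator.

### 3.1 Preliminaries

**Time-varying convolutive model.** Let $s(t)\in\{0,1\}^M$, $t\in\mathbb Z$, be the spike trains. The extended source is $z(t)=(s(t),\dots,s(t-Q+1))\in\{0,1\}^d$, where $d=MQ$ and coordinate $(i,l)$ is $s_i(t-l)$. We observe
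$$x(t)=H(t)z(t)+\omega(t)\in\mathbb R^K,\qquad 1\le t\le T. \tag{1}$$
This is the extended model of [1], with our $Q$ in place of their $L+Q-1$. Any fixed linear preprocessing is absorbed into $H(t)$. Matrix norms are operator norms.

**Scales.** Fix $\Lambda\ge3$. All constants depend only on $\Lambda$; $C_0$ is large and $c_0$ is small. For $0<\rho\le1/2$ and $T\ge3$, put
$$\ell=\log T,\qquad k=4\rho d+10\ell,\qquad n=\lceil C_0k\ell^2/\rho\rceil,\qquad \delta_\ast=\rho(1+\rho d)^{-3/2}.$$
We assume $T\ge2n$ throughout. A *window* is a set of $n$ consecutive times in $[1,T]$.

**Assumptions.**

- **(A1)** *Common drive and refractoriness.* The trains are independent conditionally on an unobserved drive $\xi$, whose law is arbitrary. The firing probability $\lambda_i(t)=\Pr(s_i(t)=1\mid \xi,\ s_i(u),u<t)$ is at most $\rho$. It is at least $\rho/\Lambda$ whenever unit $i$ was silent for the preceding $R\ge0$ samples. Also $\rho(Q+R)\le\Lambda$.
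- **(A2)** *Drift.* The $d$ singular values of $H(t)$ lie in $[1,\Lambda]$, and $\|H(t+1)-H(t)\|\le\delta$.
- **(A3)** *Noise.* On every window, the matrix with columns $\omega(t)$ has norm at most $\nu$.

The trains need not be stationary or uncorrelated. The drift and noise may depend on the spikes. An *admissible decomposition* of $x$ is a triple $(s',H',\omega')$ of the same dimensions that satisfies (1), (A2) and (A3), with $s'$ binary. No statistical condition is placed on $s'$.

Define
$$\delta_0=\frac{c_0}{\ell n\sqrt k},\qquad \nu_0=\frac{c_0}{\ell},\qquad \varepsilon=n\delta+\frac{\nu}{\sqrt{\rho n}}+T^{-3/2}. \tag{2}$$
Since $k\le10\ell(1+\rho d)$, we have $\delta_0\ge c_1\delta_\ast/\ell^{9/2}$ for a constant $c_1>0$.

**Paths.** For a scalar sequence $y$ and a vector path $v$ on a window $W$, write
$$|y|_W^2=\sum_{t\in W}y(t)^2,\qquad \mathcal R(v)=n\sum_{t,\,t+1\in W}\|v(t+1)-v(t)\|^2.$$
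By Cauchy–Schwarz, the total variation of $v$ is at most $\sqrt{\mathcal R(v)}$. A filter path $w(t)\in\mathbb R^K$ is *slow* if $\|w(t)\|\le1$ and $\|w(t+1)-w(t)\|\le2\delta$.

### 3.2 Blind Start

Two slow paths $w,w'$ on a window $W\subset[1,T-Q+1]$ are *matched* if
$$\sum_{t\in W}\big(w(t)^\top x(t)-w'(t)^\top x(t+Q-1)\big)^2\le16\nu^2. \tag{3}$$
Take $W=[1,n]$, $\delta=\delta_0$ and $\nu=\nu_0$. Let $\mathcal Y$ be the convex set of outputs $y(t)=w(t)^\top x(t)$ of matched pairs such that $y(t)\ge-\nu$ on $W$. Define
$$F(u)=\max_{y\in\mathcal Y}y(u),\qquad F(u,t)=\max_{y\in\mathcal Y}\big(y(u)-y(t)\big). \tag{4}$$
We will show that $F(u,t)$ is small exactly when every unit firing at $u$ also fires at $t$.

### 3.3 Tracking

Given the spikes of unit $i$ on a window $W$, we solve the convex program
$$\min_{w:\ \|w(t)\|\le1}\ \frac1{\rho n}\,|w^\top x-s_i|_W^2+\mathcal R(w) \tag{5}$$
to additive accuracy $T^{-3}$. Its solution plays the role of the product of separator and compensator in [1].

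**Algorithm 1** (input: $x,M,Q,\rho,\Lambda$).

1. For each $u\le n$ with $F(u)>1/2$, form the candidate spike set $\{t\le n:F(u,t)<1/2\}$. Keep the distinct candidates that are maximal under inclusion. If an anchor is supplied, use the procedure of Proposition 4 instead.
2. For each train, solve (5) on the current window. Apply the last filter to the next sample, round to $\{0,1\}$, and advance the window by one. Continue to time $T$, and likewise backwards to time $1$.

An *anchor* is a known interval of $n_0=n+1+\lceil C_0d^3\ell/\rho^3\rceil$ samples on which $\|x(t)-H^\ast z(t)\|\le\zeta:=c_0/(n_0d^{7/2})$. Here $H^\ast$ is an unknown fixed matrix with singular values in $[1,\Lambda]$. A sufficiently long static, noiseless segment qualifies.

## 4 Results

### 4.1 Main result

**Theorem 1 (uniqueness and exact recovery).** *Assume (A1), and let $\delta\le\delta_0$ and $\nu\le\nu_0$. In particular, any $\delta\le c_1\delta_\ast/\ell^{9/2}$ is allowed. With probability at least $1-1/T$ over the spike trains, the following hold simultaneously for all $H,\omega$ satisfying (A2) and (A3).*

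*(a) Every admissible decomposition with the fewest spikes in $[1,T]$ satisfies, for one permutation matrix $P$,*
$$s'(t)=Ps(t),\qquad \|H(t)-H'(t)(I_Q\otimes P)\|\le C\varepsilon\qquad(1\le t\le T).$$
*If $T\ge C_0\ell/\rho^2$, this holds for every admissible decomposition.*

*(b) If $\rho M\le\Lambda$, Algorithm 1 returns all $M$ trains on $[1,T]$ without error, up to relabelling. It runs in time polynomial in $T$ and $K$. Its separators satisfy $\|H(t)^\top\hat w_i(t)-e_{i,0}\|\le C\varepsilon$ at every $t$.*

*(c) Given an anchor, the conclusions of (b) hold for every $M$.*

The condition in (b) limits spike onsets per sample; it still permits of order $Q$ overlapping MUAPs. For scale, the largest pools in [1] produce roughly half an onset per sample. If $\delta\le\zeta/(2n_0\sqrt d)$ and $\nu\le\zeta/2$, every interval of length $n_0$ is an anchor. Thus (c) also covers dense pools that are never stationary, at a polynomially smaller speed.

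| | Theory in [1] | Theorem 1 |
|---|---|---|
| Conclusion | a separating solution exists | it is unique and is computed exactly |
| Units | independent, stationary | common drive, non-stationary |
| Refractoriness | single-delay dominance assumed | no dominance hypothesis |
| Drift | low rank in a fixed subspace | any rank, bounded speed |
| Anchor | required | not required in (a), (b) |
| Leakage bound | grows with the mean drift | independent of distance travelled |
| Data | exact, noiseless moments | one finite, noisy recording |

Recovery also extends to rank-deficient mixing. Call unit $i$ *separable* if, for $l=0$ and $l=Q-1$, some slow path on $[1,T]$ satisfies $H(t)^\top w(t)=e_{i,l}$.

**Corollary 1 (no rank condition).** *In the setting of Theorem 1(b), drop the lower bound on the singular values, so that $K<d$ is allowed. A polynomial-time algorithm then outputs at most $n$ trains, among which is the exact train of every separable unit.*

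### 4.2 Sharpness

**Theorem 2 (ambiguity above the critical speed).** *Let $M\ge3$ and $\rho Q\le\Lambda$. Let the $s_i(t)$ be i.i.d. Bernoulli$(\rho)$, and let $H^\ast=2I_d$. Suppose $\delta\ge C_1\ell^{9/2}\delta_\ast$ for a large constant $C_1$. Then one can construct trains $s'$ with the same law as $s$, and a mixing $H'$ satisfying (A2), such that with probability at least $1-1/T$,*
$$H'(t)z'(t)=H^\ast z(t)\qquad(1\le t\le T)$$
*and $s'$ is not a relabelling of $s$ on $[1,T]$. Moreover, $H'(t)=(I+U(t)V^\top)H^\ast$, where $V$ is constant in time with at most $2Q$ columns, and $U(t)=0$ on the first third of the recording.*

An estimator sees the same data under the two models, so under one of them it fails with probability at least $1/2-1/T$. The example has independent units, an anchor window and fixed-subspace drift, as in [1]. Those properties therefore cannot replace the speed limit. Appendix A contains all proofs.

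## 5 Limitations

The guarantees concern Algorithm 1, not the neural optimiser of [1]. We have not optimised constants or run experiments. We assume bounded conditioning and comparable firing rates, which [1] does not, and the latter excludes recruitment within a recording. Uniqueness still uses full column rank.

The two speed bounds differ by a power of $\log T$. For dense pools without an anchor, we prove uniqueness near the critical speed, but polynomial-time recovery only at smaller speeds. The drift in Theorem 2 depends on the spikes. If the drift is known to be independent of them, a statistical estimator might tolerate faster motion even though the decomposition is not unique.

## 6 Conclusion

For a well-conditioned convolutive mixture of spike trains, uniqueness of the decomposition is decided by the drift speed, with threshold $\rho(1+\rho MQ)^{-3/2}$ up to logarithms. Below it, common drive, refractoriness and large full-rank excursions are all compatible with recovering every spike.

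## A Identifiability and recovery under drift

### A.1 Setup

Generic constants $c,C$ depend only on $\Lambda$, and not on $c_0$ or $C_0$. We choose $c_0$ small and then $C_0$ large. The condition $T\ge2n$ then makes $T$ large, and $d$, $k$, $1/\rho$ and $2Q+R$ are all at most $n/2$. When $\delta\le\delta_0$ and $\nu\le\nu_0$,
$$\varepsilon\sqrt k\le3c_0/\ell. \tag{6}$$

Let $\mathcal F_t$ be generated by $\xi$ and the spikes up to time $t$. Given $\mathcal F_t$, the futures of different units are independent. Let $z^+(t)\in\{0,1\}^{2d}$ be the extension with $2Q$ lags; vectors in $\mathbb R^d$ are padded with zeros when paired with it. For $g\in\mathbb R^d$, let $g_0\in\mathbb R^M$ be its lag-zero block and $g_{>0}$ the rest. Write $\|y\|_{\mathbb Z}$ for the distance from a real number $y$ to the integers.

**Concentration.** Let $X_j\in[0,1]$ be adapted, with conditional means $p_j$. Convexity of the exponential and iterated conditioning give
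$$\mathbb E\,e^{\sum X_j-2\sum p_j}\le1,\qquad \mathbb E\,e^{\frac12\sum p_j-\sum X_j}\le1. \tag{7}$$
In particular, any fixed $N$ entries $s_i(t)$ contain at most $2\rho N+10\ell$ spikes, except with probability $T^{-10}$. This *counting bound* also holds conditionally on the past before those entries.

We use the following case of [20, Lemma 2.1]. If symmetric $D\times D$ matrices $X_j$ are adapted, $V_j$ are predictable, and $\log\mathbb E_{j-1}e^{X_j}\preceq V_j$, then $\mathbb E\operatorname{tr}\exp\sum_j(X_j-V_j)\le D$. For adapted $0\preceq Y_j\preceq\Gamma I$ we have
$$\log\mathbb E_{j-1}e^{-Y_j/\Gamma}\preceq\mathbb E_{j-1}e^{-Y_j/\Gamma}-I\preceq-\mathbb E_{j-1}Y_j/(2\Gamma).$$
Markov's inequality therefore gives, except with probability $DT^{-10}$,
$$\sum_jY_j\succeq\tfrac12\sum_j\mathbb E_{j-1}Y_j-10\ell\,\Gamma I. \tag{8}$$

**Filters.** Let $\|w(t)\|\le1$ on a window $W$. Writing $w$ as its initial value plus its increments and using (A3) gives the first bound below. The product rule gives the second:
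$$|w^\top\omega|_W\le\big(1+\sqrt{\mathcal R(w)}\big)\nu,\qquad \sqrt{\mathcal R(H^\top w)}\le\Lambda\sqrt{\mathcal R(w)}+n\delta. \tag{9}$$
For a slow path, $|w^\top\omega|_W\le2\nu$, and $H^\top w$ has norm at most $\Lambda$ and steps at most $C\delta$.

Pseudoinverses of matrices with full column rank satisfy
$$B^\dagger-A^\dagger=-B^\dagger(B-A)A^\dagger+B^\dagger B^{\dagger\top}(B-A)^\top(I-AA^\dagger).$$
Hence, under (A2), $H(t)^{\dagger\top}p$ is slow for every unit vector $p$. In particular, every unit is separable.

**Convex programs.** Each program in this paper has a polynomial-time separation oracle and a polynomially Lipschitz objective. Its feasible set is polynomially bounded and contains a known ball of inverse-polynomial radius. For (4) and (5), that ball is centred at zero. We need only inverse-polynomial accuracy, which the ellipsoid method [23] reaches in polynomial time.

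### A.2 Results

**Lemma 1 (counts and patterns).** *With probability at least $1-T^{-3}$:*

*(a) For $1\le t\le T$, $\|z^+(t)\|^2\le k$ and $\|s(t)\|^2\le2\rho M+10\ell$. Each unit fires at most $2\rho|J|+10\ell$ times in every interval $J\subset[-T,T]$.*

*(b) $\sum_{t\in W}\lambda_i(t)\ge c\rho n$ for every unit and window.*

*(c) For every set $S$ of at most $(\Lambda+1)^2$ units and every $i\in S$, at some time in $[1,T]$ unit $i$ is the only member of $S$ that fires. If $T\ge C_0\ell/\rho^2$, the same holds with any pair in $S$ in place of $i$. If $\rho M\le\Lambda$, each unit fires alone in the whole pool at some time in $[1,n]$.*

*Proof.* Part (a) is the counting bound and a union bound.

For (b), let $N$ be the number of spikes of unit $i$ in $W$, and let $L=\sum_W\lambda_i(t)$. At most $R(N+1)$ times of $W$ follow a spike by $R$ samples or fewer, so $L\ge\rho n/\Lambda-N-1$. By (7), $N\le2L+10\ell$ except with probability $T^{-10}$. Together these give (b).

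For (c), fix $S$ with $\rho|S|\le(\Lambda+1)^2$, and a subset $S'$ of size $j\in\{1,2\}$. Put $B=\lceil1/\rho\rceil$ and consider a block of $R+B$ samples. For each of its last $B$ times $u$, consider the event that $S'$ is silent in the block before $u$, and that the members of $S$ firing at $u$ are exactly $S'$. These events are disjoint. Given the past, their union has probability at least
$$B(\rho/\Lambda)^j(1-\rho)^{2(R+B)+|S|}\ge c\rho^{j-1}.$$
The pattern is therefore absent from an interval of $m\ge n$ samples with probability at most $e^{-c\rho^jm}$. In each case of (c) this is at most $T^{-cC_0}$, and there are at most $T^C$ patterns. ∎

The next two lemmas hold for all paths at once, including paths chosen after seeing the spikes.

**Lemma 2 (excitation).** *Outside a further event of probability $T^{-3}$, every window $W$ and every path $v:W\to\mathbb R^{2d}$ satisfy*
$$\max_{t\in W}\|v(t)\|^2\le C\Big(\frac{|v^\top z^+|_W^2}{\rho n}+\mathcal R(v)\Big).$$

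*Proof.* Relabel $W$ as $[1,n]$. Encode $v$ and the data by
$$\theta=\big(v(1),\ \sqrt n\,(v(2)-v(1)),\ \dots,\ \sqrt n\,(v(n)-v(n-1))\big),$$
$$\phi_t=\big(1,\ n^{-1/2}\mathbf 1_{t\ge2},\ \dots,\ n^{-1/2}\mathbf 1_{t\ge n}\big),\qquad \Phi_t=\phi_t\otimes z^+(t).$$
Then $\theta^\top\Phi_t=v(t)^\top z^+(t)$, $\|\theta\|^2=\|v(1)\|^2+\mathcal R(v)$, and $\|\phi_t\|^2\le2$.

Put $b=2Q+R$. Given $\mathcal F_{t-b}$, the part of $z^+(t)$ belonging to one unit is zero with probability at least $(1-\rho)^b\ge c$. It equals any prescribed coordinate vector with probability at least $(\rho/\Lambda)(1-\rho)^b\ge c\rho$. Apply $\operatorname{Var}Y=\frac12\mathbb E(Y-Y')^2$, with $Y'$ an independent copy, to each unit and add the variances. This gives
$$\mathbb E[z^+(t)z^+(t)^\top\mid\mathcal F_{t-b}]\succeq c\rho I. \tag{10}$$

Let $X_j=\sum\Phi_t\Phi_t^\top$, summed over $t\in((j-1)b,jb]\cap W$. Its norm is at most the largest row sum of the Gram matrix of these $\Phi_t$. Under Lemma 1(a), this is at most
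$$\Gamma:=2k(2\rho b+10\ell)\le Ck\ell.$$
Set $Y_j=X_j\mathbf 1\{\|X_j\|\le\Gamma\}$. The matrix $X_j$ involves only spikes after time $(j-2)b$. Given $\mathcal F_{(j-2)b}$, the counting bound shows that $Y_j\ne X_j$ with probability at most $3T^{-9}$. Also $\|X_j\|\le4T^2$ always. Truncation therefore changes the sum of the conditional means by at most $1$ in norm.

Apply (8) separately to even and odd $j$, in dimension $2dn\le2T^2$, and use (10). On the event of Lemma 1 we have $Y_j=X_j$, so for every $v$,
$$|v^\top z^+|_W^2\ge c\rho\sum_t\|v(t)\|^2-Ck\ell^2\|\theta\|^2.$$
Now $\|v(t)\|^2\ge\frac12\|v(1)\|^2-\mathcal R(v)$ and $k\ell^2\le\rho n/C_0$. For large $C_0$ this bounds $\|v(1)\|^2$ as claimed. Finally $\|v(t)\|^2\le2\|v(1)\|^2+2\mathcal R(v)$. A union bound over windows completes the proof. ∎

**Lemma 3 (lattice rigidity).** *Outside a further event of probability $T^{-3}$, the following holds for every window $W$, with first time $t_1$. Every path $g:W\to\mathbb R^d$ with $\|g(t_1)\|\le\Lambda$ and $\mathcal R(g)\le1$ satisfies*
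$$\operatorname{dist}(g_0(t_1),\mathbb Z^M)^2\le C\Big(\frac1{\rho n}\sum_{t\in W}\|g(t)^\top z(t)\|_{\mathbb Z}^2+\mathcal R(g)+\|g_{>0}(t_1)\|^2+T^{-3}\Big).$$

*Proof.* Relabel so that $t_1=1$. Let $m\in\mathbb Z^M$ be nearest to $g_0(1)$, and put $v=g-(m,0)$. This changes each output by an integer, and $\|v(1)\|\le\Lambda$. Encode $v$ by $\theta$ as in Lemma 2, now with $\Phi_t=\phi_t\otimes z(t)$, and write $y_t(\theta)=\theta^\top\Phi_t$.

*Step 1: a uniform margin bound.* Let $\chi_t=\mathbf 1\{\|z(t)\|^2\le2k\}$, and define
$$f_t^\alpha(\theta)=\chi_t\mathbf 1\{\|y_t(\theta)\|_{\mathbb Z}>\alpha\},\qquad p_t^\alpha(\theta)=\mathbb E[f_t^\alpha(\theta)\mid\mathcal F_{t-1}],$$
where $\theta$ is held fixed in the expectation. Fix $\alpha>0$ and put $\sigma^2=\alpha^2/(80k\ell)$, $\mu_0=N(0,\sigma^2I)$ and $\Psi=\sum_t(\frac12p_t^{2\alpha}-f_t^{2\alpha})$.

By (7), Fubini and Markov, $\int e^\Psi d\mu_0\le T^{10}$ except with probability $T^{-10}$. Apply the variational inequality $\int\Psi\,d\mu\le\mathrm{KL}(\mu\|\mu_0)+\log\int e^\Psi d\mu_0$ with $\mu=N(\theta,\sigma^2I)$. For all $\theta$ simultaneously,
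$$\int\Psi\,d\mu\le40k\ell\|\theta\|^2/\alpha^2+10\ell.$$
When $\chi_t=1$ we have $\|\Phi_t\|^2\le4k$. So, for $\theta'\sim\mu$, the difference $|y_t(\theta')-y_t(\theta)|$ exceeds $\alpha$ with probability at most $2T^{-10}$. Hence
$$\tfrac12\sum_tp_t^{3\alpha}(\theta)\le\sum_tf_t^\alpha(\theta)+40k\ell\|\theta\|^2/\alpha^2+11\ell.$$
If $\alpha^2>4k\|\theta\|^2$, the left side is zero. Otherwise the last term is at most $44k\ell\|\theta\|^2/\alpha^2$. In both cases,
$$\tfrac12\alpha^2\sum_tp_t^{3\alpha}(\theta)\le\alpha^2\sum_tf_t^\alpha(\theta)+84k\ell\|\theta\|^2. \tag{11}$$

*Step 2: summing over scales.* Take a union bound over windows and over $\alpha=2^{-j}$, $1\le j\le\lceil2\log_2T\rceil$. For $r\in[0,1/2]$,
$$\sum_\alpha\alpha^2\mathbf 1_{r>\alpha}\le2r^2,\qquad \sum_\alpha\alpha^2\mathbf 1_{r>3\alpha}\ge r^2/36-T^{-4}.$$
Under Lemma 1(a), the positive lags of $z(t)$ contain at most $k$ spikes, so $\Pr(\chi_t=0\mid\mathcal F_{t-1})\le T^{-10}$. Summing (11) gives
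$$\sum_t\mathbb E\big[\|y_t(\theta)\|_{\mathbb Z}^2\mid\mathcal F_{t-1}\big]\le C\sum_t\|y_t(\theta)\|_{\mathbb Z}^2+Ck\ell^2\|\theta\|^2+CnT^{-4}. \tag{12}$$

*Step 3: the conditional mean.* For $\lambda\le1/2$ and real $a$,
$$|1-\lambda+\lambda e^{2\pi\mathrm ia}|^2=1-4\lambda(1-\lambda)\sin^2(\pi a)\le e^{-8\lambda\|a\|_{\mathbb Z}^2}.$$
The $s_i(t)$ are independent given $\mathcal F_{t-1}$, and $1-\cos2\pi y\le2\pi^2\|y\|_{\mathbb Z}^2$. Therefore
$$2\pi^2\,\mathbb E\big[\|y_t(\theta)\|_{\mathbb Z}^2\mid\mathcal F_{t-1}\big]\ge1-\exp\Big(-4\sum_i\lambda_i(t)\|v_{0,i}(t)\|_{\mathbb Z}^2\Big).$$
The exponent is bounded, because $\|v(t)\|\le\Lambda+1$. Since $|v_{0,i}(1)|\le1/2$, the right side is at least
$$c\Big(\tfrac12\sum_i\lambda_i(t)v_{0,i}(1)^2-\rho\mathcal R(v)\Big).$$
Sum over $t$, and apply Lemma 1(b) and (12):
$$\|v_0(1)\|^2\le C\Big(\frac1{\rho n}\sum_t\|y_t(\theta)\|_{\mathbb Z}^2+\mathcal R(v)+T^{-3}\Big)+\frac C{C_0}\|\theta\|^2.$$
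Substitute $\|\theta\|^2=\|v_0(1)\|^2+\|g_{>0}(1)\|^2+\mathcal R(g)$ and absorb the first of these terms on the left. ∎

For the rest of this subsection we work on the events of Lemmas 1–3, with $\delta\le\delta_0$ and $\nu\le\nu_0$.

**Lemma 4 (single delay).** *If $w,w'$ are matched on $W$, then $g(t)=H(t)^\top w(t)$ satisfies $\|g_{>0}(t)\|\le C\varepsilon$ on $W$.*

*Proof.* Let $\mathsf S:\mathbb R^d\to\mathbb R^{2d}$ raise every lag by $Q-1$, so that $(\mathsf Sg)^\top z^+(t+Q-1)=g^\top z(t)$. On the shifted window define
$$v(t+Q-1)=H(t+Q-1)^\top w'(t)-\mathsf Sg(t).$$
By (3) and (9), the sequence $v^\top z^+$ has norm at most $8\nu$ there, and $\mathcal R(v)\le Cn^2\delta^2$. Lemma 2 gives $\|v\|\le C\varepsilon$ throughout. The entries of $v$ at lags $Q,\dots,2Q-2$ are those of $-g_{>0}$. ∎

**Proposition 1 (uniqueness).** *Theorem 1(a) holds.*

*Proof.* Let $(s',H',\omega')$ be admissible, and fix one of its units $j$. Let $w(t)$ be row $(j,0)$ of $H'(t)^\dagger$, and let $w'(t)$ be row $(j,Q-1)$ of $H'(t+Q-1)^\dagger$. Both paths are slow. Both outputs in (3) equal $s_j'(t)$ up to an error of norm at most $2\nu$. The paths are therefore matched on every window in $[1,T-Q+1]$.

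Put $g=H^\top w$. Then
$$g(t)^\top z(t)=s_j'(t)+w(t)^\top(\omega'(t)-\omega(t)),$$
so $\sum_W\|g^\top z\|_{\mathbb Z}^2\le16\nu^2$. By Lemmas 4 and 3, $g$ is within $C\varepsilon$ of $\mathbb Z^M\times\{0\}$ at the first time of each such window. Its steps are at most $C\delta$, so the same holds on all of $[1,T]$ with a larger $C$. By (6), the nearest lattice point $(m_j,0)$ cannot change between consecutive times. Consequently
$$|s_j'(t)-m_j^\top s(t)|\le C\varepsilon\sqrt k+2\nu<1.$$
Both terms on the left are integers. Thus $s'(t)=Ps(t)$ on $[1,T]$, where $P$ is the integer matrix with rows $m_j^\top$.

Put $\bar P=I_Q\otimes P$. For $t\ge Q$,
$$(H'^\dagger H-\bar P)z=H'^\dagger(\omega'-\omega),\qquad (H-H'\bar P)z=\omega'-\omega.$$
Apply Lemma 2 to $(H'^\dagger H-\bar P)^\top p$ for each unit vector $p$. This gives $\|H'^\dagger H-\bar P\|\le C\varepsilon$, and hence $\|P\|\le\Lambda+1$. The path $(H-H'\bar P)^\top p$ therefore has steps at most $C\delta$, and Lemma 2 gives $\|H-H'\bar P\|\le C\varepsilon<1$. The step bound extends this to $t<Q$. Since the singular values of $H$ are at least $1$, $P$ is invertible.

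Each row of $P$ has at most $(\Lambda+1)^2$ nonzero entries. Apply Lemma 1(c) to its support: since $s'$ is binary, each nonzero entry equals $1$.

If unit $i$ has $N_i\ge1$ spikes, then $s'$ has $\sum_iN_i\sum_jP_{ji}$ spikes. Every column sum of $P$ is at least $1$, so this total is at least $\sum_iN_i$, with equality only when $P$ is a permutation. The true decomposition attains equality, which proves the first claim.

If $T\ge C_0\ell/\rho^2$, two ones in a row would produce $s_j'(t)=2$ at some time, by Lemma 1(c). So $P$ is then always a permutation. ∎

**Proposition 2 (exact tracking).** *If the spikes of a separable unit $i$ are known on one window, step 2 of Algorithm 1 recovers them on $[1,T]$. Its filters satisfy $\|H(t)^\top\hat w(t)-e_{i,0}\|\le C\varepsilon$.*

*Proof.* Suppose the labels on the current window are correct. The slow path with $H^\top w=e_{i,0}$ has objective at most $4\varepsilon^2$ in (5), so the computed $\hat w$ has objective at most $5\varepsilon^2$. By (9), the path $v=H^\top\hat w-e_{i,0}$ satisfies
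$$|v^\top z|_W\le C\varepsilon\sqrt{\rho n},\qquad \mathcal R(v)\le C\varepsilon^2.$$
Lemma 2 gives $\|v(t)\|\le C\varepsilon$ on $W$. At the last time $t$ of the window, (6) gives
$$|\hat w(t)^\top x(t+1)-s_i(t+1)|\le(C\varepsilon+\delta)\sqrt k+\nu<1/2.$$
Rounding is therefore correct, and induction applies. The backward pass is identical. ∎

**Proposition 3 (start without an anchor).** *If $\rho M\le\Lambda$, step 1 of Algorithm 1 returns exactly the $M$ trains on $[1,n]$.*

*Proof.* We may take $\delta=\delta_0$ and $\nu=\nu_0$. Let $S_t$ be the set of units firing at $t$. For $y\in\mathcal Y$ with filter $w$, let $\gamma$ be the lag-zero block of $H(1)^\top w(1)$. Lemma 4 and slowness give
$$|y(t)-\gamma^\top s(t)|\le\tau:=C\varepsilon\sqrt k+\nu\le Cc_0/\ell\qquad(1\le t\le n).$$
Every unit fires alone at some time in this window, and $y\ge-\nu$. Hence $\gamma_i\ge-2\tau$ for all $i$. If $S_u\subset S_t$, Lemma 1(a) gives
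$$y(u)-y(t)\le2\tau+2\tau|S_t|\le Cc_0\le1/4.$$
If instead some $i$ lies in $S_u\setminus S_t$, the two separators of unit $i$ form a matched pair. Its output is within $\nu$ of $s_i$ at every time, so it lies in $\mathcal Y$, and $F(u,t)\ge3/4$. In the same way, $F(u)\le1/4$ if $S_u$ is empty, and $F(u)\ge3/4$ otherwise.

The candidate for $u$ is therefore the intersection of the spike sets of the units in $S_u$. Because each unit fires alone at some time, every individual spike set is a candidate, and none contains another. These are exactly the maximal candidates. ∎

Propositions 2 and 3 prove Theorem 1(b).

*Proof of Corollary 1.* The lower singular value bound is not used in Lemma 4, in Proposition 2, or in the implication $S_u\subset S_t\Rightarrow F(u,t)\le1/4$. Let $i$ be separable, and choose $u\le n$ with $S_u=\{i\}$. The argument above shows that $\{t\le n:F(u,t)<1/2\}$ is its spike set. Tracking all $n$ such sets gives the list. ∎

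For dense pools we use quadratic equations in place of isolated onsets.

**Lemma 5 (quadratic extrapolation).** *With probability at least $1-T^{-3}$, the following holds for every interval $J\subset[1,T]$ of $n_0$ samples. If $q$ is a polynomial of degree at most two, $q(0)=0$, and $|q(z(t))|\le1$ on $J$, then $|q(e_a)|\le6d$ for every coordinate $a$.*

*Proof.* On $\{0,1\}^d$, write $q(z)=\sum_aq_az_a+\sum_{a<a'}q_{aa'}z_az_{a'}$, with at most $d^2$ coefficients. Take $b=2Q+R$ and condition on $\mathcal F_{t-b}$. As in Lemma 2, the units are independent, and each unit's part of $z(t)$ equals zero, or any prescribed coordinate vector, with probability at least $\beta=c\rho$.

Suppose that $|q(z(t))|>1$ has conditional probability less than $\beta^2$. Let $a,a'$ belong to different units. Some configuration of the remaining units must then give $|q|\le1$ for all four completions by $0$, $e_a$, $e_{a'}$ and $e_a+e_{a'}$. Taking a second difference gives $|q_{aa'}|\le4$. Likewise, some configuration outside the unit of $a$ gives $|q|\le1$ for both completions by $0$ and $e_a$. A first difference gives $|q_a|\le2+4d\le6d$.

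Consequently, if $|q(e_a)|>6d$ for some $a$, the set $\{z:|q(z)|>1\}$ is missed throughout $J$ with probability at most
$$(1-\beta^2)^{\lfloor n_0/b\rfloor}\le e^{-c\rho^3n_0}.$$
Such a set is determined by $2^{d+1}$ affine inequalities in the coefficients. By Sauer's lemma there are at most $(2^{d+1}+1)^{d^2}\le e^{Cd^3}$ of them. A union bound over these sets and over $J$ proves the claim. ∎

**Proposition 4 (start from an anchor).** *On the event of Lemma 5, the trains on an anchor $J$ can be found exactly in polynomial time.*

*Proof.* For $O\subset J$, let $\mathcal K(O)$ consist of the pairs $(w,A)$ with $\|w\|\le1$, $0\preceq A\preceq I_K$, and
$$|x(t)^\top Ax(t)-w^\top x(t)|\le2\zeta\quad(t\in J),\qquad w^\top x(t)\le\zeta\quad(t\in O).$$
This convex set contains an inverse-polynomial ball around $(0,c\zeta I/d)$. Let $w_a$ be row $a$ of $H^{\ast\dagger}$. Then $(w_a,w_aw_a^\top)\in\mathcal K(O)$ whenever $z_a$ vanishes on $O$.

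For any feasible pair, put $g=H^{\ast\top}w$ and $q(z)=z^\top H^{\ast\top}AH^\ast z-g^\top z$. On $J$ we have $|q(z(t))|\le C\sqrt d\,\zeta$. Lemma 5 and $A\succeq0$ give
$$g_a\ge-q(e_a)\ge-Cd^{3/2}\zeta\quad\text{for every }a. \tag{13}$$

Suppose that some, but not all, of the sequences $z_a\in\{0,1\}^J$ have been found. Let $\Pi$ project onto the orthogonal complement of their span, and put
$$G(O)=\max_{(w,A)\in\mathcal K(O)}\big\|\Pi\,(w^\top x(t))_{t\in J}\big\|_\infty.$$
This requires $2n_0$ semidefinite programs. There are two cases.

- *Some unfound $z_a$ vanishes on $O$.* Lemma 2 for constant paths gives $\|\Pi z_a\|_2^2\ge c\rho n\ge1$. Using $w_a$, we get $G(O)\ge(1-\sqrt{n_0}\zeta)/\sqrt{n_0}\ge3/(4\sqrt{n_0})$.
- *Every unfound $z_a$ equals $1$ somewhere on $O$.* At such a time $g^\top z(t)\le2\zeta$, so (13) gives $|g_a|\le Cd^{5/2}\zeta$. Since $\Pi$ removes the found sequences, $G(O)\le C\sqrt{n_0}\,d^{7/2}\zeta\le1/(4\sqrt{n_0})$.

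We can therefore test whether an unfound sequence vanishes on $O$. Start with $O=\emptyset$, scan $J$, and add each time whose addition keeps the test positive. At the end some unfound $z_a$ vanishes on $O$. Every zero of $z_a$ was accepted during the scan, so $O$ is exactly its zero set. After $d$ rounds all the sequences are known.

By Lemma 2, distinct coordinates of $z^+$ differ on every window. The lag-zero sequences are thus exactly those that are not a one-sample delay of another recovered sequence. ∎

Propositions 2 and 4 prove Theorem 1(c). The exceptional events have total probability at most $4T^{-3}\le1/T$, and none involves $H$ or $\omega$. This completes the proof of Theorem 1.

### A.3 Ambiguities above the critical speed

*Proof of Theorem 2.* We use one construction when many MUAPs overlap and another when few do. Choose a large constant $C_2$, and then a larger one $C_3$. On the exceptional events below, set $H'=H^\ast$.

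**Hiding spikes: $\rho d\ge C_3\ell^3$.** Let $J$ be an interval of $\lceil2\ell/\rho\rceil$ samples at the centre of the recording. Obtain $s'$ by independently resampling unit $1$ on $J$. Then $s'$ has the same law as $s$, and $\Pr(s'=s)\le(1-\rho)^{|J|}\le T^{-2}$. Changing exactly one train cannot produce a relabelling.

Put $m=\lfloor d/(C_2\ell^2)\rfloor$. For large $C_3$ we have $m\ge4(|J|+Q)$, and also $m\le T/4$. Let $J'$ be an interval of $m$ samples centred on the $|J|+Q-1$ times at which $z$ and $z'$ can differ. Let $Z,Z'\in\{0,1\}^{d\times m}$ have columns $z(t),z'(t)$ for $t\in J'$.

Write $Z'^\top Z'=\sum_iZ_i'^\top Z_i'$, where $Z_i'$ consists of the $Q$ rows of unit $i$. The summands are independent, with means
$$Q\big(\rho(1-\rho)I+\rho^2\mathbf 1\mathbf 1^\top\big)\succeq(\rho Q/2)I.$$
The squared norm of a matrix is at most the product of its largest absolute row and column sums. By the counting bound, each summand thus has norm at most
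$$\Gamma=(2\rho m+10\ell)(2\rho Q+10\ell),$$
except with probability $2T^{-9}$. Truncating at $\Gamma$ changes the total mean by at most $1$ in norm. By (8), with probability at least $1-T^{-3}$,
$$Z'^\top Z'\succeq(\rho d/4-1-10\ell\Gamma)I\succeq(\rho d/8)I.$$
The last step holds because $10\ell\Gamma\le C\rho d\,(1/C_2+1/C_3)$.

Define $E=2(Z-Z')(Z'^\top Z')^{-1}Z'^\top$. Then $Ez'(t)=2(z(t)-z'(t))$ on $J'$. The matrix $Z-Z'$ has at most $Q$ nonzero rows. By Lemma 1(a), applied to both $s$ and $s'$, its absolute row and column sums are at most $C\ell$. Hence
$$\operatorname{rank}E\le Q,\qquad \|E\|\le C\ell/\sqrt{\rho d}\le1.$$
Choose $\psi(t)\in[0,1]$ equal to $1$ wherever $z$ and $z'$ can differ, equal to $0$ outside $J'$, and with steps at most $4/m$. Put $H'(t)=2I+\psi(t)E$. Then $H'(t)z'(t)=2z(t)$ at every time. The singular values of $H'$ lie in $[1,3]$, and its steps are at most
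$$\frac{4\|E\|}{m}\le\frac{CC_2\ell^3}{d\sqrt{\rho d}}\le CC_2\ell^3\delta_\ast.$$
The drift has the required form because $E$ does not depend on $t$.

**Exchanging units: $\rho d<C_3\ell^3$.** For large $C_1$ the hypothesis now gives $\delta\ge5\rho$. Put $B=\lceil1/\rho\rceil$ and divide the middle third of the recording into blocks of $Q+B$ samples. Units $1,2,3$ are all silent on a given block with probability $(1-\rho)^{3(Q+B)}\ge c$. There are at least $c\rho T$ blocks, so a silent one exists except with probability $T^{-3}$.

Let $P$ permute these three units cyclically. Put $s'=s$ up to the end of the first silent block and $s'=Ps$ afterwards; if there is no such block, put $s'=s$. The end of that block is a stopping time, so $s'$ has the same law as $s$. If the block exists and $s'$ is a relabelling of $s$, two distinct trains of $s$ must agree on the whole first third or the whole last third. This has probability at most $2M^2(1-\rho)^{\lfloor T/3\rfloor}\le T^{-3}$.

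The matrix $P$ is a rotation by $2\pi/3$ in a fixed plane. Let $P^\vartheta$ denote the rotation by $2\pi\vartheta/3$ in that plane, and set
$$H'(t)=2I_Q\otimes P^{-\vartheta(t)}.$$
Here $\vartheta$ rises linearly from $0$ to $1$ over the last $B+1$ samples of the silent block, and is constant before and after. During the rise, all coordinates of $z(t)$ belonging to the three units vanish. After it, $z'(t)=(I_Q\otimes P)z(t)$. So $H'(t)z'(t)=2z(t)$ throughout.

All singular values of $H'$ equal $2$, and its steps are at most $4\pi/(3B)\le5\rho$. The rows of $H'(t)-2I$ lie in a fixed subspace of dimension $2Q$, as required. ∎
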